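# Improved conditions and input-channel converses for control of Lure systems over erasure channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns mean square stabilization of a minimal discrete-time Lure system whose input and output cross Bernoulli erasure channels with acknowledgement. We assign to each channel a threshold, computable from a linear matrix inequality, and construct an observer-based controller that works when both thresholds are met. The conditions are strictly weaker than those of Diwadkar, Dasgupta and Vaidya, and they can be met for every minimal plant and every finite sector. We then compare the input condition with all causal controllers, assuming that the incremental sector contains the ordinary one. The condition is exactly necessary for uniform stabilization of a class of dissipative nonlinearities that may have memory and depend on past erasures. For the memoryless time-varying subclass it is necessary up to a factor 2 in the erasure probability. With one input and one output, both thresholds reduce to a one-parameter frequency-domain formula. The input condition is then necessary for the worst known time-invariant nonlinearity up to the factor $(11+5\sqrt5)/2$, whatever the plant and its order. In general the output condition is only sufficient.

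## I. Introduction

The amount of packet loss that a feedback loop can tolerate is well understood for linear plants. A single-input plant can be stabilized in mean square exactly when the loss probability is below the inverse square of the product of its unstable eigenvalues [2], [3]. The same product governs the sensor link when the observer gain is fixed [4], although filters that adapt to the loss history can do better [5], [6].

Less is known beyond the linear case. Scalar nonlinear plants are treated in [7]. In higher dimensions, Lyapunov exponents give necessary conditions for observers of a fixed structure [8] and for incremental stabilization by smooth memoryless feedback [9]. The latter paper also gives a sufficient condition. For linear plants with quantization or model uncertainty, there are exact tests of quadratic stability [10], [11], as well as separate necessary and sufficient conditions under a data-rate limit [12].

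The closest work is that of Diwadkar, Dasgupta and Vaidya [1] on Lure systems with erasures at both ends. In the notation introduced below, their sufficient conditions can be rearranged as
$$
\mathcal Q_\gamma(\Sigma_1-B'P^*B)>2B'P^*B,\qquad \mathcal Q_\xi(\Sigma_2-CQ^*C')>2CQ^*C'. \tag{1}
$$
Here $\mathcal Q_\gamma,\mathcal Q_\xi$ measure the channel qualities, $\Sigma_1,\Sigma_2$ describe the sectors, and $P^*,Q^*$ solve Riccati equations. Unless both brackets are positive definite, no channel satisfies (1). No converse is given in [1].

We replace (1) by two thresholds. One consequence is that the subtracted terms in (1) can be deleted, and the resulting test is the best possible in terms of the same data. The main contribution is a set of converses for the input channel that hold for all causal controllers when $\Sigma_2\le\Sigma_1$. The threshold is exact for uniform stabilization of a class of nonlinearities with memory, which is larger than the class in [1]. For the class of known time-invariant scalar nonlinearities, it is within an absolute constant of the optimum. We know of no earlier bounds of this kind for Lure systems of arbitrary order.

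Several ideas come from earlier work. Cancelling a matched nonlinearity by feedback or output injection is classical, and the observer gain comes from an elimination argument of the type used in [13]. The exact converse is in the spirit of lossless S-procedure theorems [14]–[16], but here the constraint must hold on every sample path. The Bernstein–Walsh argument behind the absolute constant follows the method of reverse triangle inequalities [17].

Section II sets up the problem. Section III states and proves the results, Section IV works out an example, and Section V concludes.

## II. Preliminaries

The plant is
$$
x_{t+1}=Ax_t-B\phi_t+\gamma_tBu_t,\qquad y_t=Cx_t, \tag{2}
$$
with $x_t\in\mathbb R^N$ and $u_t,y_t,\phi_t\in\mathbb R^M$. We write $|x|_P^2=x'Px$, and $\langle\cdot\rangle$ denotes the mean over the unit circle $|\zeta|=1$.

**Assumption 1.** The triple $(A,B,C)$ is minimal, and $B$ and $C$ have rank $M$. For some filtration $(\mathcal F_t)$, the variables $\gamma_t,\xi_t\in\{0,1\}$ are $\mathcal F_{t+1}$-measurable, and $\gamma_t,\xi_t,\mathcal F_t$ are independent. The delivery probabilities $p=E\gamma_t$ and $q=E\xi_t$ lie in $(0,1)$.

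As in [1], the qualities of service (QoS) are $\mathcal Q_\gamma=p/(1-p)$ and $\mathcal Q_\xi=q/(1-q)$. Expectation given $\mathcal F_t$ is written $E_t$.

**Assumption 2.** The signal $\phi_t$ is generated by $(z_{t+1},\phi_t)=\Phi_t(z_t,y_t)$, where $z_0=0\in\mathbb R^d$ and the map $\Phi_t$ is $\mathcal F_t$-measurable. Symmetric matrices $\Sigma_1,\Sigma_2>0$ are given. For some constant $\alpha\in[0,1)$, all values $(z^+,\phi)=\Phi_t(z,y)$, and all differences of two such values, satisfy
$$
\begin{aligned}
|z^+|^2&\le\alpha|z|^2+2\phi'y-\phi'\Sigma_1\phi,\\
|\Delta z^+|^2&\le\alpha|\Delta z|^2+2\Delta\phi'\Delta y-\Delta\phi'\Sigma_2\Delta\phi .
\end{aligned} \tag{3}
$$

We distinguish three nested classes.

- $\mathcal N_{\rm dyn}$ consists of all such nonlinearities.
- $\mathcal N_{\rm tv}$ consists of the deterministic memoryless ones ($d=0$).
- $\mathcal N_{\rm st}$ consists of those given by one fixed function, $\phi_t=\phi(y_t)$.

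The nonlinearities of [1] belong to $\mathcal N_{\rm st}$, with $\Sigma_i=D_i+D_i'$.

**Assumption 3.** The output packet is $(y_t,\phi_t)$, and it arrives when $\xi_t=1$. A *causal controller* is any measurable rule that computes $u_t$ from the packets delivered up to time $t$, the channel states $\xi_0,\dots,\xi_t,\gamma_0,\dots,\gamma_{t-1}$, and the maps $\Phi_0,\dots,\Phi_t$.

**Remark 4.** For memoryless nonlinearities, $\phi_t$ can be computed from $y_t$ and need not be sent. On $\mathcal N_{\rm st}$ the controller constructed below therefore uses exactly the information available in [1]. Minimality also costs nothing relative to [1]. A hidden mode inside the unit disc contradicts $P^*,Q^*>0$, and any other hidden mode prevents stabilization.

**Definition 5.** The closed loop is *mean square exponentially (MSE) stable* if there are $c_0$ and $\beta<1$ such that $E|x_t|^2\le c_0\beta^t|x_0|^2$ for all $t$ and $x_0$. A controller *stabilizes a class* if the loop is MSE stable for every member, and one constant $c$ satisfies
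$$
\sum_{t\ge0}E|x_t|^2\le c|x_0|^2 \tag{4}
$$
for all members and all $x_0$.

To centre the sectors, put
$$
A_i=A-B\Sigma_i^{-1}C,\qquad B_i=B\Sigma_i^{-1/2},\qquad C_i=\Sigma_i^{-1/2}C .
$$
The substitution $w=C_ix-\Sigma_i^{1/2}\phi$ gives
$$
Ax-B\phi=A_ix+B_iw,\qquad 2\phi'Cx-\phi'\Sigma_i\phi=|C_ix|^2-|w|^2. \tag{5}
$$

Now let $(F,G,H)$ be a minimal triple with $G$ of full column rank. For $P>0$, write $R=G'PG$ and $P^\perp=P-PGR^{-1}G'P$. Given $\mathcal Q>0$, put $\epsilon=1/(1+\mathcal Q)$. When $\epsilon R<I$, define
$$
\mathcal T(P)=H'H+F'\big[(1-\epsilon)P^\perp+\epsilon(P^{-1}-\epsilon GG')^{-1}\big]F .
$$
Completing squares shows that
$$
x'\mathcal T(P)x=|Hx|^2+(1-\epsilon)\min_v|Fx+Gv|_P^2+\max_w\big(\epsilon|Fx+Gw|_P^2-|w|^2\big). \tag{6}
$$
The basic inequality of this paper is
$$
P>0,\qquad \epsilon G'PG<I,\qquad P>\mathcal T(P). \tag{7}
$$
By Schur complements, (7) is solvable exactly when the following linear matrix inequality in $Y=P^{-1}$ and $Z$ is solvable:
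$$
\begin{bmatrix}Y&\sqrt{1-\epsilon}\,(FY+GZ)'&\sqrt\epsilon\,YF'&YH'\\ *&Y&0&0\\ *&*&Y-\epsilon GG'&0\\ *&*&*&I\end{bmatrix}>0 .
$$

We need one more form of (7). For symmetric $X$, the matrix $P^{-1}+GXG'$ is positive definite exactly when $R^{-1}+X$ is, and then
$$
(P^{-1}+GXG')^{-1}=P^\perp+PGR^{-1}(R^{-1}+X)^{-1}R^{-1}G'P. \tag{8}
$$
To check this, split $I+P^{1/2}GXG'P^{1/2}$ along the range of the isometry $P^{1/2}GR^{-1/2}$ and its orthogonal complement. Apply (8) with $X=-\epsilon I$ and with $X=\mathcal QR^{-1}-I$. It follows that (7) is the case $X=\mathcal QR^{-1}-I$ of
$$
P>0,\qquad P^{-1}+GXG'>0,\qquad P>H'H+F'(P^{-1}+GXG')^{-1}F. \tag{9}
$$
A solution of (9) remains a solution when $X$ increases. The values $\mathcal Q>0$ for which (7) is solvable therefore form an open half-line, which is nonempty by Lemma 9 below.

**Definition 6.** Write this half-line as $(\mathcal Q^*(F,G,H),\infty)$. The input and output thresholds are
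$$
\mathcal Q_1^*=\mathcal Q^*(A_1,B_1,C_1),\qquad \mathcal Q_2^*=\mathcal Q^*(A_2',C_2',B_2').
$$
A number $\rho$ is *admissible* for $(F,G,H)$ if $\rho>0$, or if $-1<\rho\le0$, $F$ is Schur stable and $1+\rho\|H(\zeta I-F)^{-1}G\|_\infty^2>0$.

Finally, $\mathsf M(F)=\prod_j\max(1,|\lambda_j(F)|)$ denotes the Mahler measure of $F$.

## III. Main Results

Let $P$ solve (7) for $(A_1,B_1,C_1)$ with $\mathcal Q=\mathcal Q_\gamma$. Let $Q$ solve it for $(A_2',C_2',B_2')$ with $\mathcal Q=\mathcal Q_\xi$. Put
$$
\begin{aligned}
W&=Q^{-1}-(1-q)\big[C_2'C_2+A_2'(Q-B_2B_2')^{-1}A_2\big],\\
K&=-(B'PB)^{-1}B'PA,\qquad L=AW^{-1}C'(CW^{-1}C')^{-1}.
\end{aligned}
$$
The controller starts from $\hat x_0=0$, $\hat z_0=0$ and is given by
$$
\begin{aligned}
(\hat z_{t+1},\hat\phi_t)&=\Phi_t(\hat z_t,C\hat x_t),\qquad u_t=\hat\phi_t+K\hat x_t,\\
\hat x_{t+1}&=A\hat x_t-B\hat\phi_t+\gamma_tBu_t+\xi_t\big[L(y_t-C\hat x_t)-B(\phi_t-\hat\phi_t)\big].
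\end{aligned} \tag{10}
$$
The matrices $P^*$ and $Q^*$ of [1] are the positive definite solutions of
$$
P^*=C_1'C_1+A_1'\big((P^*)^{-1}+B_1B_1'\big)^{-1}A_1,\qquad
Q^*=B_2B_2'+A_2\big((Q^*)^{-1}+C_2'C_2\big)^{-1}A_2'.
$$

**Theorem 7.** Let Assumptions 1–3 hold.

**(a) Sufficiency.** If $\mathcal Q_\gamma>\mathcal Q_1^*$ and $\mathcal Q_\xi>\mathcal Q_2^*$, then (10) stabilizes $\mathcal N_{\rm dyn}$.

**(b) Necessity at the input.** Let $\Sigma_2\le\Sigma_1$. If some causal controller stabilizes $\mathcal N_{\rm dyn}$, then $\mathcal Q_\gamma>\mathcal Q_1^*$, that is, $1-p<1/(1+\mathcal Q_1^*)$. If some causal controller stabilizes $\mathcal N_{\rm tv}$, then $1-p<2/(1+\mathcal Q_1^*)$.

**(c) Riccati test.** The hypotheses of (a) hold whenever
$$
\mathcal Q_\gamma\Sigma_1>2B'P^*B,\qquad \mathcal Q_\xi\Sigma_2>2CQ^*C'. \tag{11}
$$
For any $M\times M$ matrices $\Sigma,R_0>0$, there is a plant with $\Sigma_1=\Sigma_2=\Sigma$ and $B'P^*B=CQ^*C'=R_0$ for which both inequalities are necessary for stabilizing $\mathcal N_{\rm st}$.

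**(d) Frequency-domain formula.** Let $M=1$, $a_i=\det(\zeta I-A_i)$ and $b_i=a_i\,C_i(\zeta I-A_i)^{-1}B_i$. Then
$$
\mathcal Q_i^*=\inf_\rho\ \frac{1+\rho}{\rho}\Big(\exp\big\langle\log(|a_i|^2+\rho|b_i|^2)\big\rangle-1\Big), \tag{12}
$$
where $\rho\ne0$ ranges over the admissible values for $(A_i,B_i,C_i)$. If also $\Sigma_1=\Sigma_2$ and $q\ge p$, then some causal controller stabilizes $\mathcal N_{\rm dyn}$ if and only if $\mathcal Q_\gamma>\mathcal Q_1^*$.

**(e) Known time-invariant nonlinearities.** Let $M=1$, and put
$$
m_i=\max_{0\le\kappa\le2/\Sigma_i}\mathsf M(A-\kappa BC)^2,\qquad c_*=\frac{11+5\sqrt5}{2}<11.1 .
$$
Then
$$
m_i\le1+\mathcal Q_i^*<c_*m_i, \tag{13}
$$
and $c_*$ is the smallest constant for which (13) holds for all plants. In particular, (10) stabilizes $\mathcal N_{\rm st}$ when $(1-p)m_1\le1/c_*$ and $(1-q)m_2\le1/c_*$. Conversely, suppose that $\Sigma_2\le\Sigma_1$ and that each $\phi\in\mathcal N_{\rm st}$ admits a causal controller giving MSE stability. Then $(1-p)m_1<1$.

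The proof comes after the auxiliary results. Since (1) implies (11), every case covered by [1] is covered here, though with a different controller. Unlike (1), condition (11) holds for all $p,q$ close enough to 1. The reason is that (10) cancels the nonlinearity whenever a packet arrives, so the sector matters only at erasure times.

Part (e) is a quantitative substitute for Aizerman's conjecture. Testing only the linear gains in the sector misjudges the tolerable input erasure probability by a bounded factor, in every state dimension.

The argument has four steps.

1. Lemmas 8 and 9 relate the thresholds to ordinary Riccati equations.
2. Theorems 10–12 treat the observer, the feedback and their interconnection.
3. Theorems 13 and 14 give the converses.
4. Theorem 15 bounds the thresholds by Mahler measures.

The first lemma collects standard facts. They come from linear quadratic theory for $\rho>0$, Lyapunov's theorem for $\rho=0$, and the strict bounded real lemma for $\rho<0$; see [18], [19].

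**Lemma 8.** Let $(F,G,H)$ be minimal and $\rho>-1$. Then (9) with $X=\rho I$ is solvable exactly when $\rho$ is admissible. In that case the corresponding Riccati equation has a stabilizing solution $P_\rho>0$, with $I+\rho G'P_\rho G>0$. It is a lower bound for all solutions of the inequality, and a limit of such solutions.

If $M=1$, put $a=\det(\zeta I-F)$ and $b=aH(\zeta I-F)^{-1}G$. On the unit circle,
$$
|a|^2+\rho|b|^2=(1+\rho G'P_\rho G)\,|a_\rho|^2,
$$
where $a_\rho$ is a monic polynomial with all roots in the open unit disc.

**Lemma 9.** For every admissible $\rho$,
$$
\mathcal Q^*(F,G,H)\le(1+\rho)\|G'P_\rho G\|.
$$
If $M=1$, the infimum of the right side over nonzero admissible $\rho$ equals $\mathcal Q^*(F,G,H)$, and it is given by (12) with $a,b$ in place of $a_i,b_i$.

**Proof.** Let $\mathcal Q>(1+\rho)\|G'P_\rho G\|$. A solution $P$ of (9) with $X=\rho I$ that is close to $P_\rho$ satisfies $\mathcal QR^{-1}-I>\rho I$. It therefore solves (7).

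Conversely, let $M=1$ and let $P$ solve (7). The solution set is open, so we may assume $R\ne\mathcal Q$. Then $\rho=\mathcal Q/R-1$ is nonzero and exceeds $-1$. By Lemma 8 it is admissible, and
$$
\mathcal Q=(1+\rho)R\ge(1+\rho)G'P_\rho G .
$$
Finally, Jensen's formula gives $\langle\log|a_\rho|\rangle=0$. Hence $1+\rho G'P_\rho G=\exp\langle\log(|a|^2+\rho|b|^2)\rangle$. ∎

For the observer, write
$$
e_t=x_t-\hat x_t,\qquad \tilde z_t=z_t-\hat z_t,\qquad \tilde w_t=C_2e_t-\Sigma_2^{1/2}(\phi_t-\hat\phi_t).
$$
The argument in [1] passes between $E[\mathcal A'\mathcal A]<I$ and $E[\mathcal A\mathcal A']<I$. These inequalities are not equivalent for general random matrices, so we use a different argument and a different gain.

**Theorem 10.** Let $\mathcal Q_\xi>\mathcal Q_2^*$ and $\eta=1-q$. Then $W>0$, and $V^o_t=|e_t|_{Q^{-1}}^2+\eta|\tilde z_t|^2$ satisfies
$$
E_tV^o_{t+1}\le V^o_t-c_1\big(|e_t|^2+|\tilde w_t|^2\big)-\eta(1-\alpha)|\tilde z_t|^2,
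$$
where $c_1>0$ does not depend on the nonlinearity.

**Proof.** Put $S=Q-B_2B_2'$ and $Q^\perp=Q-QC'(CQC')^{-1}CQ$. Inequality (7) reads
$$
S>qA_2Q^\perp A_2'+\eta A_2(Q^{-1}-\eta C_2'C_2)^{-1}A_2'. \tag{14}
$$
In particular $S>0$. Dropping the first term on the right and taking Schur complements gives $W>0$.

Since $(Q^{-1}-\eta C_2'C_2)^{-1}\ge Q\ge Q^\perp$, (14) also gives $S>A_2Q^\perp A_2'$. If the columns of $\Gamma$ form a basis of $\ker C$, then $Q^\perp=\Gamma(\Gamma'Q^{-1}\Gamma)^{-1}\Gamma'$. Another Schur complement shows that $|A_2e|_{S^{-1}}^2<|e|_{Q^{-1}}^2$ for nonzero $e\in\ker C$. For such $e$,
$$
q|A_2e|_{Q^{-1}}^2\le q|A_2e|_{S^{-1}}^2<|e|_{Q^{-1}}^2-\eta|A_2e|_{S^{-1}}^2=|e|_W^2 .
$$

The matrix $\Pi=I-W^{-1}C'(CW^{-1}C')^{-1}C$ is the $W$-orthogonal projector onto $\ker C$, and $A-LC=A\Pi=A_2\Pi$. Therefore
$$
q|(A-LC)e|_{Q^{-1}}^2<|e|_W^2\qquad\text{for all }e\ne0.
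$$
Completing the square in $w$ gives
$$
\eta\big(|A_2e+B_2w|_{Q^{-1}}^2+|C_2e|^2-|w|^2\big)\le\eta\big(|A_2e|_{S^{-1}}^2+|C_2e|^2\big)=|e|_{Q^{-1}}^2-|e|_W^2 .
$$
Adding the last two inequalities shows that the quadratic form
$$
q|(A-LC)e|_{Q^{-1}}^2+\eta\big(|A_2e+B_2w|_{Q^{-1}}^2+|C_2e|^2-|w|^2\big)-|e|_{Q^{-1}}^2
$$
is negative when $e\ne0$. It is also negative when $e=0\ne w$, because $S>0$ means $B_2'Q^{-1}B_2<I$. So it is negative definite.

By (5) and (10), $e_{t+1}=(A-LC)e_t$ when $\xi_t=1$, and $e_{t+1}=A_2e_t+B_2\tilde w_t$ when $\xi_t=0$. By (3),
$$
|\tilde z_{t+1}|^2\le\alpha|\tilde z_t|^2+|C_2e_t|^2-|\tilde w_t|^2 .
$$
Averaging over $\xi_t$ proves the claim. ∎

**Theorem 11.** Let $\mathcal Q_\gamma>\mathcal Q_1^*$ and $u_t=\phi_t+Kx_t-d_t$, where $d_t$ is $\mathcal F_t$-measurable. Then $V^c_t=|x_t|_P^2+|z_t|^2$ satisfies
$$
E_tV^c_{t+1}\le V^c_t-c_2|x_t|^2-(1-\alpha)|z_t|^2+c_3|d_t|^2,
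$$
where $c_2,c_3>0$ do not depend on the nonlinearity.

**Proof.** We have $|(A+BK)x|_P^2=\min_v|A_1x+B_1v|_P^2$. By (6) and (7), the form
$$
p|(A+BK)x|_P^2+(1-p)|A_1x+B_1w|_P^2+|C_1x|^2-|w|^2-|x|_P^2
$$
is negative definite in $(x,w)$. It remains so when its first term is multiplied by $1+\nu$, for a small $\nu>0$.

Put $w_t=C_1x_t-\Sigma_1^{1/2}\phi_t$. When $\gamma_t=0$, we have $x_{t+1}=A_1x_t+B_1w_t$. When $\gamma_t=1$,
$$
|x_{t+1}|_P^2=|(A+BK)x_t-Bd_t|_P^2\le(1+\nu)|(A+BK)x_t|_P^2+(1+\nu^{-1})|Bd_t|_P^2 .
$$
Now average over $\gamma_t$ and add the inequality $|z_{t+1}|^2\le\alpha|z_t|^2+|C_1x_t|^2-|w_t|^2$. ∎

**Theorem 12.** If $\mathcal Q_\gamma>\mathcal Q_1^*$ and $\mathcal Q_\xi>\mathcal Q_2^*$, then (10) stabilizes $\mathcal N_{\rm dyn}$.

**Proof.** Under (10), $d_t=\Sigma_2^{-1/2}(C_2e_t-\tilde w_t)+Ke_t$ is a fixed linear function of $(e_t,\tilde w_t)$. For a large constant $c_4$, independent of the nonlinearity, $V_t=V^c_t+c_4V^o_t$ therefore satisfies
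$$
E_tV_{t+1}\le V_t-c_2|x_t|^2-|e_t|^2-(1-\alpha)\big(|z_t|^2+|\tilde z_t|^2\big).
$$
Summing over $t$ gives (4), with a constant independent of $\alpha$. The right side is also at most $\beta V_t$ for some $\beta=\beta(\alpha)<1$, which gives MSE stability. ∎

We turn to the converses. When (7) has no solution, a nonlinearity can store energy and spend part of it so as to recover more in expectation, whatever the controller does.

**Theorem 13.** Let $\Sigma_2\le\Sigma_1$ and $\mathcal Q_\gamma\le\mathcal Q_1^*$. Then no causal controller satisfies (4) on $\mathcal N_{\rm dyn}$.

**Proof.** Write $(F,G,H)=(A_1,B_1,C_1)$ and $\epsilon=1-p$. Suppose that a controller satisfies (4). Fix $x_0$ with $|Hx_0|=1$, and choose $\delta\in(0,1)$ such that
$$
\delta c\,(1+\|H\|^2)|x_0|^2<1. \tag{15}
$$

*Step 1: a finite game with positive value.* Put
$$
g(x,w)=|Hx|^2-|w|^2+\delta(|x|^2+|w|^2).
$$
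For $\ell\ge0$, define $J_0^\ell=0$ and
$$
J_{n+1}^\ell(x)=p\inf_vJ_n^\ell(Fx+Gv)+\max_{|w|\le\ell}\big[g(x,w)+\epsilon J_n^\ell(Fx+Gw)\big]. \tag{16}
$$
By induction, $J_n^\ell$ is finite, convex and even in $x$, and nondecreasing in $\ell$. For $n\ge1$ it satisfies $J_n^\ell(x)\ge\delta|x|^2$. Also $J_n^{\lambda\ell}(\lambda x)=\lambda^2J_n^\ell(x)$ for $\lambda>0$.

We claim that $J_n^\ell(0)>0$ for some $n$ and $\ell$. If not, then (16) at $x=0$ gives, for all $n$ and $\ell$,
$$
\epsilon J_n^\ell(Gw)\le(1-\delta)|w|^2\qquad(|w|\le\ell). \tag{17}
$$
We show by induction that $J_n^\ell(x)\uparrow x'P_nx$ as $\ell\to\infty$, where
$$
P_1=\delta I+H'H,\qquad P_{n+1}=\delta I+\mathcal T(P_n).
$$
This is clear for $n=1$. If it holds for $n$, then (17) gives $\epsilon G'P_nG\le(1-\delta)I$, so $\mathcal T(P_n)$ is defined. The maximum in (16) converges because suprema commute. The infimum converges by Dini's theorem, since its minimizers stay in the compact set $\{v:\delta|Fx+Gv|^2\le|Fx|_{P_n}^2\}$. Formula (6) completes the induction.

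By (6), the sequence $P_n$ is nondecreasing and $P_{n+1}\ge\epsilon F'P_nF$. Hence, for every $j\ge0$,
$$
\epsilon^j(F^jG)'P_n(F^jG)\le G'P_{n+j}G\le\epsilon^{-1}I.
$$
Since $(F,G)$ is controllable, $P_n$ is bounded. Its limit satisfies $P=\delta I+\mathcal T(P)$ and $\epsilon G'PG<I$. This solves (7), contrary to $\mathcal Q_\gamma\le\mathcal Q_1^*$, and the claim follows.

An even convex function is smallest at the origin. By scaling, there are therefore $n\ge1$ and $\chi>0$ such that
$$
J_n^\ell(x)\ge2n\chi\ell^2\qquad\text{for all }x\text{ and all }\ell\ge0. \tag{18}
$$

*Step 2: the nonlinearity.* Choose $\alpha<1$ so close to 1 that
$$
\alpha^n\ge\tfrac12,\qquad \theta:=\alpha^n(1+\chi)-\tfrac12(1-\alpha^n)>1 .
$$
Along the closed-loop trajectory from $x_0$, we define $w_t$ and a stored energy $s_t$ recursively. Put $s_0=0$, $w_0=0$ and
$$
s_{t+1}=\alpha s_t+|Hx_t|^2-|w_t|^2, \tag{19}
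$$
so that $s_1=1$. Block $k\ge0$ consists of the $n$ times starting at $t_k=1+kn$. In this block put $\ell_k^2=s_{t_k}/(2n)$. At time $t=t_k+i$, let $w_t$ attain the maximum in the formula for $J_{n-i}^{\ell_k}(x_t)$.

The sum of $|w_t|^2$ over the block is at most $s_{t_k}/2$. Since $\alpha^n\ge1/2$, it follows that $s_t\ge0$ on every sample path. Put $z_t=\sqrt{s_t}$. By (19), some orthogonal matrix $U_t$ maps $(\sqrt\alpha z_t,Hx_t)$ to $(z_{t+1},w_t)$. Define $\Phi_t$ for all arguments by
$$
(z^+,w)=U_t\big(\sqrt\alpha z,\Sigma_1^{-1/2}y\big),\qquad \phi=\Sigma_1^{-1}y-\Sigma_1^{-1/2}w .
$$
This map is linear, and it depends only on the finitely many channel states before time $t$. By (5), it satisfies the first line of (3) with equality. Linearity and $\Sigma_2\le\Sigma_1$ give the second line. We have thus defined a member of $\mathcal N_{\rm dyn}$.

*Step 3: growth of the stored energy.* Whatever $u_t$ is, $x_{t+1}$ lies in $Fx_t+\operatorname{ran}G$, and it equals $Fx_t+Gw_t$ when $\gamma_t=0$. So for $t=t_k+i$,
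$$
g(x_t,w_t)+E_tJ_{n-i-1}^{\ell_k}(x_{t+1})\ge J_{n-i}^{\ell_k}(x_t).
$$
Summing over the block and using (18) gives $E\sum g(x_t,w_t)\ge\chi Es_{t_k}$. Moreover, (19) gives
$$
s_{t_{k+1}}\ge\alpha^n\Big(s_{t_k}+\sum\big(|Hx_t|^2-|w_t|^2\big)\Big)-\tfrac12(1-\alpha^n)s_{t_k},
$$
where the sums run over block $k$. With $r_k=E\sum(|x_t|^2+|w_t|^2)$, we obtain $Es_{t_{k+1}}\ge\theta Es_{t_k}-\delta r_k$. Therefore
$$
Es_{t_k}\ge\theta^k\Big(1-\delta\sum_{j<k}r_j\Big). \tag{20}
$$

On the other hand, (19) implies
$$
s_T+\sum_{t<T}|w_t|^2\le\sum_{t<T}|Hx_t|^2 .
$$
By (4) and (15), $Es_T$ is bounded and $\delta\sum_{j\ge0}r_j<1$. This contradicts (20). ∎

**Theorem 14.**

(i) If $\Sigma_2\le\Sigma_1$ and a causal controller satisfies (4) on $\mathcal N_{\rm tv}$, then $2\mathcal Q_\gamma+1>\mathcal Q_1^*$.

(ii) If $M=1$ and a causal controller gives MSE stability for $\phi(y)=\kappa y$, then $(1-p)\,\mathsf M(A-\kappa BC)^2<1$.

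Part (ii) is the known linear bound [2], [3]. We include the short proof to show that it covers the controllers of Assumption 3.

**Proof.** (i) Write $(F,G,H)=(A_1,B_1,C_1)$ and $\epsilon=1-p$. Define $P_1=I$ and
$$
P_{j+1}=I+F'(pP_j^\perp+\epsilon P_j)F+\epsilon\|G'P_jG\|\,H'H .
$$
The right side is monotone in $P_j$, so this sequence is nondecreasing.

Fix $n$. For $t\le n-2$, let $v_t$ be a unit eigenvector for the largest eigenvalue of $G'P_{n-1-t}G$. Take $w_t=\varsigma_t|Hx_t|v_t$ with $\varsigma_t=\pm1$, and take $w_t=0$ afterwards. As a function of $Hx_t$, this is 1-Lipschitz and vanishes at zero. Every sign sequence therefore defines a member of $\mathcal N_{\rm tv}$ through (5).

Average over independent uniform signs. By causality, $x_t$ is independent of $\varsigma_t$, so the cross term vanishes at an erasure. At a delivery, $|x_{t+1}|_{P_j}^2\ge|Fx_t|_{P_j^\perp}^2$ for every input. With $j=n-1-t$, this gives
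$$
E|x_t|^2+E|x_{t+1}|_{P_j}^2\ge E|x_t|_{P_{j+1}}^2 .
$$
Summing and using (4) shows that $P_n\le cI$. The limit $P>0$ satisfies the homogeneous inequality
$$
P>F'(pP^\perp+\epsilon P)F+\epsilon\|R\|H'H. \tag{21}
$$

Scale $P$ so that $\epsilon\|R\|=1$. By (8), inequality (21) is then (9) with $X=\mathcal Q_\gamma R^{-1}$. The scaling gives $I\le(1+\mathcal Q_\gamma)R^{-1}$, and hence $X\le(2\mathcal Q_\gamma+1)R^{-1}-I$. So (7) is solvable with $\mathcal Q=2\mathcal Q_\gamma+1$.

(ii) The same recursion with $F=A-\kappa BC$, $G=B$ and $H=0$ gives (21). With $Y=P^{-1}$ and $\rho=\mathcal Q_\gamma/R$, identity (8) and a Schur complement turn it into
$$
FYF'<Y+\rho GG' .
$$
There is nothing to prove if $\mathsf M(F)=1$. Otherwise, choose $T$ of full row rank with $TF=F_uT$, where $F_u$ carries the eigenvalues outside the unit circle. Multiply the inequality by $T$ and $T'$ and take determinants:
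$$
\mathsf M(F)^2<1+\rho G'T'(TYT')^{-1}TG\le1+\rho R=\frac1{1-p}.\qquad∎
$$

**Theorem 15.** Let $(F,G,H)$ be minimal with $M=1$, and let $m=\max_{-1\le k\le1}\mathsf M(F+kGH)^2$. For every $\omega>1$,
$$
\mathcal Q^*(F,G,H)\le\Big(\frac{\omega+1}{\omega-1}\Big)^2(m\omega-1). \tag{22}
$$
In particular, $\mathcal Q^*\le12m-4$ and $1+\mathcal Q^*<c_*m$. The supremum of $(1+\mathcal Q^*)/m$ over all such triples is $c_*$.

**Proof.** With $a,b$ as in Lemma 8, the characteristic polynomial of $F+kGH$ is $a-kb$. For complex $k$, Jensen's formula gives
$$
f(k):=\big\langle\log|a-kb|^2\big\rangle=2\log\mathsf M(F+kGH).
$$
This function is continuous and subharmonic. It is at most $\log m$ on $[-1,1]$, and at most $2\log|k|+O(1)$ at infinity.

Let $f_0$ be the same function for the polynomials $\zeta^2+1$ and $2\zeta$. Then $f_0(k)=2\log|k+\sqrt{k^2-1}|$, where the root of larger modulus is taken. It vanishes on $[-1,1]$, is harmonic elsewhere, and equals $2\log|k|+O(1)$ at infinity. Thus $f-f_0$ is subharmonic and bounded above off the segment. The maximum principle gives
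$$
f(k)\le\log m+f_0(k)\qquad(k\in\mathbb C). \tag{23}
$$

For $\rho>0$, let $\mu_\rho$ be the probability measure on $\mathbb C$ with density $\rho/\big(\pi(\rho+|k|^2)^2\big)$. For complex numbers $a,b$, not both zero, polar coordinates give
$$
\int\log|a-kb|^2\,d\mu_\rho(k)=\int_0^\infty\log\max(|a|^2,s|b|^2)\,\frac{\rho\,ds}{(\rho+s)^2}=\log(|a|^2+\rho|b|^2).
$$
Integrate (23) against $\mu_\rho$. Fubini's theorem applies because the integrands are at most $2\log(1+|k|)+O(1)$. We obtain
$$
\big\langle\log(|a|^2+\rho|b|^2)\big\rangle\le\log m+\big\langle\log(|\zeta^2+1|^2+4\rho)\big\rangle .
$$

Write $\rho=(\omega-1)^2/(4\omega)$ with $\omega>1$. On the unit circle, $|\zeta^2+1|^2+4\rho=|\zeta^2+\omega|^2/\omega$, so the last mean equals $\log\omega$. Also $(1+\rho)/\rho=(\omega+1)^2/(\omega-1)^2$. Lemma 9 now gives (22).

The choice $\omega=3$ gives $12m-4$. The function $\omega(\omega+1)^2/(\omega-1)^2$ has minimum $c_*$, attained at $\omega=2+\sqrt5$. That choice gives $\mathcal Q^*<c_*m-1$.

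For sharpness, take a minimal realization of the coprime pair
$$
a=(\zeta^2+1)(\zeta-\lambda),\qquad b=-2\lambda\zeta,\qquad\lambda>2 .
$$
Only $\rho>0$ is admissible. On the unit circle,
$$
|a|^2+\rho|b|^2\ge(\lambda-1)^2\big(|\zeta^2+1|^2+4\rho\big),
$$
so Lemma 9 gives $\mathcal Q^*\ge c_*\big((\lambda-1)^2-1\big)$. On the other hand,
$$
\frac{a-kb}{\lambda}=\frac{\zeta(\zeta^2+1)}{\lambda}-(\zeta^2-2k\zeta+1).
$$
By Rouché's theorem, two roots approach the unit circle as $\lambda\to\infty$, uniformly in $k\in[-1,1]$. The product of the three roots is $\lambda$. Hence $m/\lambda^2\to1$, and $(1+\mathcal Q^*)/m\to c_*$. ∎

**Proof of Theorem 7.** Part (a) is Theorem 12. Part (b) follows from Theorems 13 and 14(i).

For (c), Lemma 9 with $\rho=1$ shows that (11) implies the hypotheses of (a).

Sharpness rests on the following observation about an MSE stable loop with $\phi\in\mathcal N_{\rm st}$. If the first $t$ input packets are lost, the plant follows its uncontrolled trajectory $x^{\rm ol}$ up to time $t$. The same is true if the first $t$ output packets are lost. In that case the controller acts as it would for $x_0=0$, where stability forces every applied input to vanish. Hence
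$$
\max(1-p,1-q)^t\,|x_t^{\rm ol}|^2\le c_0\beta^t|x_0|^2. \tag{24}
$$
Given $\Sigma$ and $R_0$, take $N=M$ and
$$
A=\big(I+2\Sigma^{-1/2}R_0\Sigma^{-1/2}\big)^{1/2},\qquad B=C'=\big(\tfrac12(A-A^{-1})\big)^{1/2}\Sigma^{1/2}.
$$
Then $A_i=(A+A^{-1})/2$ and $B_iB_i'=C_i'C_i=(A-A^{-1})/2$. Substitution gives $P^*=Q^*=A$ and $B'P^*B=CQ^*C'=R_0$. For $\phi=0$, inequality (24) requires
$$
1+\min(\mathcal Q_\gamma,\mathcal Q_\xi)>\|A\|^2=1+2\big\|\Sigma^{-1/2}R_0\Sigma^{-1/2}\big\|,
$$
which is (11).

For (d), apply Lemma 9, noting that a scalar triple and its transpose have the same polynomials $a$ and $b$. If $\Sigma_1=\Sigma_2$, then $\mathcal Q_1^*=\mathcal Q_2^*$, and the equivalence follows from (a) and (b).

For (e), note that $A-\kappa BC=A_i+(1-\kappa\Sigma_i)B_iC_i$. Theorem 15 therefore gives the upper bound in (13) and its sharpness. If $\Sigma_2\le\Sigma_1$, every gain $\kappa\in[0,2/\Sigma_1]$ defines a member of $\mathcal N_{\rm st}$, so Theorem 14(ii) gives the converse. For the lower bound in (13), set both sector parameters equal to $\Sigma_i$ and take $p=q$. Part (a) and the converse then show that $\mathcal Q>\mathcal Q_i^*$ implies $1+\mathcal Q>m_i$. ∎

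### A. State feedback with a general actuator gain

The threshold $\mathcal Q_1^*$ also improves the state feedback result of [1] for general multiplicative noise. Let the $\gamma_t$ be i.i.d., with $\gamma_t$ independent of $\mathcal F_t$, mean $\mu\ne0$ and variance $\sigma^2>0$. Suppose that $\mathcal Q:=\mu^2/\sigma^2>\mathcal Q_1^*$, and use
$$
u_t=h(\phi_t+Kx_t),\qquad h=\frac{\mu}{\mu^2+\sigma^2}.
$$
Then
$$
x_{t+1}=(A+BK)x_t-(1-h\gamma_t)B(\phi_t+Kx_t).
$$
The two terms are $P$-orthogonal, and $E(1-h\gamma_t)^2=1/(1+\mathcal Q)$. So $E_t|x_{t+1}|_P^2$ is the same as for an erasure channel of quality $\mathcal Q$. The estimate of Theorem 11 holds with $d_t=0$, and the loop is MSE stable.

## IV. Example

Consider the double integrator
$$
y_{t+1}=2y_t-y_{t-1}-\phi_t+\gamma_tu_t
$$
with $\Sigma_1=\Sigma_2=1/2$, which allows slopes in $[0,4]$. Here $a_i=\zeta^2+1$, $b_i=2\zeta$ and $m_i=1$, and everything can be computed exactly.

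The value $\rho=1$ corresponds to $\omega=3+2\sqrt2$, so $B'P^*B=(2+2\sqrt2)\Sigma_1$. Condition (1) therefore fails for all $p$ and $q$, whereas (11) holds for $p,q\ge0.907$. Formula (12) gives
$$
\mathcal Q_1^*=\mathcal Q_2^*=\min_{\omega>1}\frac{(\omega+1)^2}{\omega-1}=8 .
$$
For $p=q$, the class $\mathcal N_{\rm dyn}$ can thus be stabilized if and only if $p>8/9$. Stabilizing $\mathcal N_{\rm tv}$ requires $p>7/9$.

By Theorem 15, the same condition $p,q>8/9$ suffices for every plant with $M=1$ and $m_1=m_2=1$, whatever its order. This includes every plant for which all linear gains in the two sectors are stabilizing.

Some constant greater than 1 is needed in Theorem 7(e) even for the nonlinearities of [1]. This is related to the failure of the discrete-time Kalman conjecture [20]. Fix $1<\lambda<2$, and choose a $C^1$ function with slopes in $(0,4)$ such that $\phi(0)=0$ and
$$
\phi(y)=(2+\lambda^{-1})y\quad(y\ge1),\qquad \phi(y)=(2+\lambda)y\quad(y\le-1).
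$$
The uncontrolled plant has the output sequence
$$
1,\ 0,\ -1,\ \lambda,\ 0,\ -\lambda,\ \lambda^2,\ \dots
$$
By (24), MSE stability requires $p,q>1-\lambda^{-2/3}$, and this bound exceeds $0.37$ when $\lambda$ is close to 2. The linear test $(1-p)m_1<1$ asks only for $p>0$.

## V. Conclusion

We obtained conditions for observer-based control of Lure systems over erasure channels that are strictly weaker than those of [1] and are always met by sufficiently reliable channels. When $\Sigma_2\le\Sigma_1$, the input condition is exact for uniform stabilization of $\mathcal N_{\rm dyn}$. In terms of erasure probability, it is within a factor 2 of the optimum for $\mathcal N_{\rm tv}$, and within a factor 11.1 for $\mathcal N_{\rm st}$ when $M=1$.

Three questions remain. We have not determined the best constant for $\mathcal N_{\rm st}$, and we have no comparable bound for that class when $M>1$. We have also not found the optimal output threshold of a general plant, where observers with history-dependent gains can do better, as they already do for linear systems.
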